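# Stepsize thresholds for the acceleration of heavy-ball methods based on curve searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy-ball method can be globalized by backtracking along a parabola until a monotone or nonmonotone Armijo condition holds. We ask whether this safeguard preserves acceleration. The answer depends on how $\alpha L$, the stepsize times the largest curvature, compares with a threshold set by the shape of the parabola. Below the threshold, on ill-conditioned problems, the safeguarded method keeps the full linear rate of pure heavy-ball. On quadratics, the number of rejected steps is then logarithmic in the accuracy and independent of the condition number. We determine the threshold exactly for an infinite family of parabolas and bound it on both sides for the others considered. Polyak's optimal parameters lie above it. With them, the safeguard can raise the iteration count from order $\sqrt\kappa$ to order $\kappa$, even on a two-dimensional quadratic and from all starting points outside a thin cone.

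**MSC:** 90C25, 90C30, 65Y20

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is smooth and has a minimizer $x^\star$ with $0\prec\mu I\preceq\nabla^2f(x^\star)\preceq LI$. Let $\kappa=L/\mu$. Polyak's heavy-ball method [10] takes the steps
$$s_k=-\alpha\nabla f(x^k)+\beta(x^k-x^{k-1}).$$
If $(1-\sqrt\beta)^2\le\alpha\mu\le\alpha L\le(1+\sqrt\beta)^2$ and $\beta<1$, it converges locally at the rate $\sqrt\beta$. The best rate, about $1-2/\sqrt\kappa$, is obtained for
$$\alpha^\star=\frac4{(\sqrt L+\sqrt\mu)^2},\qquad \beta^\star=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2. \tag{1}$$
However, no fixed parameters give global acceleration on all smooth strongly convex functions [4].

Donnini, Lapucci and Mansueto [2] globalize the method by testing $x^k+s_k$ first and, if the test fails, backtracking along a parabola tangent to the negative gradient; see [3] for constrained problems. They prove convergence to stationarity, and an $\mathcal O(\epsilon^{-2})$ bound when $\|s_k\|=\mathcal O(\|\nabla f(x^k)\|)$. They also give a strongly convex example in which the nonmonotone search with memory $20$ reproduces pure heavy-ball.

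Does the curve search preserve acceleration in general? For Newton's method, such a question is settled by showing that unit steps are eventually accepted. That route is not available here, since heavy-ball is nonmonotone arbitrarily close to the solution. We therefore study what the rejected steps do. To each parabola satisfying a mild condition we attach explicit numbers $2<h_-<h_+<4$, and prove the following for a small Armijo constant and large $\kappa$.

- If $\alpha L\le h<h_-$, the rate $\sqrt\beta$ is preserved for any fixed memory $M$. On quadratics only $\mathcal O((M+1)^2\log((M+2)/\epsilon))$ steps are rejected (Propositions 2 and 3).
- If $\alpha L\ge h>h_+$, then for every sufficiently large fixed memory the rate can be $1-\mathcal O(\alpha\mu)$. For an infinite family of parabolas this holds already for $h>h_-$, so the threshold is exact (Proposition 4).
- With the parameters (1), the slowdown can also affect the monotone search. For one natural parabola and any memory $M\ge20$, it occurs from nearly all starting points (Propositions 4 and 5).

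To our knowledge, no linear rate and no loss of acceleration had been established for this method. The closest positive result is that of Liu et al. [6], who reach Polyak's asymptotic rate with a different algorithm: gradient descent runs until a test involving the Hölder constant of the Hessian allows a switch to pure heavy-ball.

A rejected step resembles an adaptive restart [7]. Scagliotti and Colli Franzone [11, Lemma 3.6] observed, for a continuous-time restart rule, that the restart condition forces the kinetic energy to be large, and obtained a contraction $(1+1/\kappa)^{-1}$ per restart. Our argument is related in spirit, but its contraction does not depend on $\kappa$. The quadratic invariant we use is classical; see [8] for its use with heavy-ball. The slowdown in Proposition 5 comes from repeatedly exciting the peak effect described in [1].

Section 2 describes the method. Section 3 proves the convergence rates, Section 4 constructs the slow trajectories, and Section 5 concludes.

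## 2 Heavy-ball steps along quadratic curves

Fix $\alpha,\eta>0$, $\beta\in(0,1]$, $\delta,\sigma\in(0,1)$ and an integer $M\ge0$. Given $x^{-1}$ and $x^0$, the method of [2] sets
$$d_k=-\eta\alpha\nabla f(x^k),\qquad \gamma_k(t)=x^k+td_k+t^2(s_k-d_k),\qquad x^{k+1}=\gamma_k(t_k).$$
Here $t_k$ is the largest $t\in\{1,\delta,\delta^2,\dots\}$ such that
$$f(\gamma_k(t))\le\max_{0\le j\le m(k)}f(x^{k-j})+\sigma t\nabla f(x^k)^\top d_k. \tag{2}$$
As in [5], $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,M\}$. The monotone search is the case $M=0$. The method stops if the gradient vanishes.

Let $J=\{k:t_k<1\}$ be the set of *rejections*, and $N_k=|J\cap[0,k)|$. We take $x^\star=0$ and write
$$F=\alpha(f-f(x^\star)),\qquad g_k=\nabla F(x^k),\qquad v_k=x^k-x^{k-1}.$$
In terms of $F$, the last term in (2) is $-\sigma\eta t\|g_k\|^2$, and
$$s_k=\beta v_k-g_k,\qquad v_{k+1}=t_k^2s_k-\eta t_k(1-t_k)g_k. \tag{3}$$

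After one backtrack, $v_{k+1}=b\beta v_k-ag_k$, where
$$b=\delta^2,\qquad \tau=\frac{\eta\delta}{1+\delta},\qquad a=b+(1-b)\tau.$$
The following condition is assumed throughout. It holds whenever $\eta\le1$.

**Assumption 1.** $\tau<1/2$. Equivalently, $\nu:=a/(1+b)<1/2$.

The two thresholds are
$$h_-=\min\Big\{\frac2{1-\nu},\frac2a\Big\},\qquad h_+=2+\frac1{1-\nu}.$$
For the values $\delta=1/2$, $\eta=1/8$ used in the benchmarks of [2], we get $h_-=80/31$ and $h_+=102/31$.

## 3 Convergence analysis below the threshold

Fix $0<h<h_-$. In this section, $c$ and $C$ denote positive constants depending only on $\delta,\eta,h$. Let $K$ be a sufficiently large integer, depending on the same data. Until the end of Section 3.1, $c$ and $C$ do not depend on $K$. Put
$$w=2K(M+1),\qquad \omega=\frac1{Kw},\qquad W=Kw^2,\qquad \zeta=1-\beta.$$

**Assumption 2.** $(1-\sqrt\beta)^2\le\alpha\mu$, $\ \alpha L\le h$, $\ \sigma\le1/K$ and $\zeta\le\omega^2/K$.

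When $\sigma\le 1/K$ and $\kappa/(M+1)^4$ is large enough, this covers the tuning
$$\alpha=h/L,\qquad \sqrt\beta=1-\sqrt{h/\kappa}. \tag{4}$$

### 3.1 The effect of a rejection

Let $F(x)=\frac12x^\top Ax$, with $A$ diagonal and spectrum in $[\alpha\mu,\alpha L]$, and let $\|u\|_A^2=u^\top Au$. For $k\ge w$, we use only three facts about the iterations $k-w,\dots,k$.

**(F1)** Equation (3) holds, with $t_i\in[0,\delta]$ for $i\in J$ and $t_i=1$ otherwise.

**(F2)** If $k\in J$, then $F(x^k+u)-F(x^k)\ge-\sigma\eta\|g_k\|^2$. Here $u=s_k$ if $t_k=\delta$, and $u=bs_k-(1-b)\tau g_k$ otherwise.

**(F3)** There is $l\in[k-w,k-w/2]$ with $F(x^l)\ge F(x^k)$.

Fact (F2) holds because the trial step $u$ failed (2). For (F3), note that by (2) each value $F(x^i)$, $i\ge1$, is at most one of the preceding $M+1$ values. Apply this repeatedly, starting at $k$, until the index first falls to $k-w/2$ or below.

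For a coordinate with eigenvalue $\lambda$, define
$$E_\lambda(x,u)=u^2+(\zeta+\lambda)xu+\lambda x^2=\Big(u+\frac{\zeta+\lambda}2x\Big)^2+c_\lambda\lambda x^2,\qquad c_\lambda=1-\frac{(\zeta+\lambda)^2}{4\lambda}.$$
Direct expansion gives
$$E_\lambda\big(x+u,\ \beta u-\lambda(x+u)\big)=\beta E_\lambda(x,u). \tag{5}$$
Assumption 2 implies $c_\lambda\ge0$, hence $0\le E_\lambda\le2(u^2+\lambda x^2)$.

Call a coordinate *low* if $\lambda\le\omega^2$ and *high* otherwise, and split vectors and $F$ accordingly. For high coordinates, $\zeta\le\lambda/K$ and $c_\lambda\ge c$. Our energy weights the two groups differently:
$$\Phi(x,u)=\sum_{\rm high}E_\lambda+W\sum_{\rm low}\lambda E_\lambda,\qquad \Phi_k=\Phi(x^k,s_k).$$
By (5), $\Phi_{k+1}=\beta\Phi(x^k,v_{k+1})$. In particular, $\Phi_{k+1}=\beta\Phi_k$ for $k\notin J$. We also set
$$Z_k=\|s_k^{\rm hi}\|^2+\|g_k^{\rm hi}\|^2,\quad G_k=\|g_k^{\rm lo}\|^2,\quad P_k=\|s_k^{\rm lo}\|_A^2,\quad q_k=\langle g_k^{\rm lo},s_k^{\rm lo}\rangle.$$
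Let $X_k=Z_k+G_k+WP_k$ for $k\in J$, and $X_k=0$ otherwise. Since $W\le\omega^{-2}$,
$$\Phi_k\le2\omega^{-2}X_k\qquad(k\in J). \tag{6}$$

The threshold $h_-$ enters through the next lemma.

**Lemma 1.** *For real $g,s$, put $\phi(u)=u(u+g)$, $D(u)=u(g+hu/2)$ and $\bar s=bs-(1-b)\tau g$. There are constants $\ell_1,\ell_2>0$ such that, for all $g,s$,*
$$\phi(\bar s)-\phi(s)+\ell_1D(s)\le-c(s^2+g^2),\qquad -\phi(s)+\ell_2D(\bar s)\le-c(s^2+g^2).$$

*Proof.* We use the S-lemma [9]: if $Q_1,Q_2$ are quadratic forms, $Q_2$ takes a positive value, and $Q_1\le0$ on $\{Q_2\ge0\}$, then $Q_1+\ell Q_2\le0$ for some $\ell\ge0$. If $Q_1<0$ on $\{Q_2\ge0\}\setminus\{0\}$, compactness allows us to apply it to $Q_1+c\|\cdot\|^2$. Increasing $\ell$ slightly, we then obtain a negative definite form $Q_1+\ell Q_2$ with $\ell>0$.

Let $(g,s)\ne0$, and note that $D(u)<0$ when $-u/g\in(0,2/h)$. We have
$$\phi(\bar s)-\phi(s)=-(1-b^2)(s+\tau g)(s+(1-\nu)g).$$
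If this is nonnegative, then $-s/g\in[\tau,1-\nu]\subset(0,2/h)$, so $D(s)<0$. If $-\phi(s)\ge0$, then $-s/g\in[0,1]$. Thus $-\bar s/g\in[(1-b)\tau,a]\subset(0,2/h)$, and $D(\bar s)<0$. Both inequalities follow. ∎

**Lemma 2.** *Under Assumption 2, every $k\in J$ satisfies*
$$\Phi(x^k,v_{k+1})-\Phi_k\le-cX_k+C\max\{q_k+G_k/2,\,0\}.$$

*Proof.* Drop the index $k$ and write $v=v_{k+1}$. In each coordinate,
$$E_\lambda(x,v)-E_\lambda(x,s)=\phi(v)-\phi(s)+\zeta x(v-s).$$
Moreover, $v=t^2s+(1-t^2)(-\tau_tg)$, where $\tau_t=\eta t/(1+t)\in[0,1/2)$. Since $\phi$ is convex and $\phi(-\tau_tg)\le0$,
$$\phi(v)-\phi(s)\le-(1-t^2)\phi(s). \tag{7}$$

Let $u$ be as in (F2). Use the first inequality of Lemma 1 if $t=\delta$, and the second together with (7) otherwise. In both cases,
$$\phi(v)-\phi(s)\le-c(s^2+g^2)-\ell D(u),$$
where $\ell\in[c,C]$ is the same for all coordinates.

Let $b'\in\{1,b\}$ be the coefficient of $s$ in $u$. The step $u$ increases $F^{\rm lo}$ by at most $b'q+P+\omega^2G$, and $F^{\rm hi}$ by at most $\sum_{\rm high}D(u)$. Hence (F2) gives
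$$-\sum_{\rm high}D(u)\le b'q+P+\omega^2G+\sigma\eta(Z+G).$$
Also, $\sum_{\rm high}\zeta|x(v-s)|\le2Z/K$. The high coordinates therefore change $\Phi$ by at most
$$-cZ+\ell b'q+CP+CG/K.$$

For the low coordinates, we have $\sum\lambda\phi(s)\ge(P-\omega^2G)/2$ and $\sum g(v-s)\le-(1-t^2)q$. By (7), they change $\Phi$ by at most
$$-\tfrac12(1-b)WP+\tfrac12W\omega^2G-W\zeta(1-t^2)q.$$
Since $W\omega^2=1/K$ and $W\zeta\le K^{-2}$, the total change is at most $-c(Z+WP)+CG/K+\xi q$, with $\xi\in[c,C]$. Writing $\xi q=-\xi G/2+\xi(q+G/2)$ completes the proof. ∎

The remaining term is positive only when the low coordinates move uphill. By (F3), they can do so for a whole window only at the expense of the high ones.

**Lemma 3.** *Under Assumption 2, every $k\in J$ with $k\ge w$ satisfies*
$$q_k+\frac{G_k}2\le\sum_{j=k-w}^k\Big(\frac{64}{Kw}+\frac C{\sqrt K}\,\delta^{|J\cap(j,k)|}\Big)X_j.$$

*Proof.* Take $l$ from (F3), and put $Q=q_k+G_k/2$ and $\bar P=\max_{j\in J\cap(l,k]}P_j$. If $Q\le64w\bar P$, the claim follows from $P_j\le X_j/W$. We thus assume $Q>64w\bar P$.

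*Low coordinates.* In this part all vectors are projected onto the low coordinates. Fix $i\in(l,k]$, let $j$ be the first rejection with $j\ge i$, and put $V=\max_{i\le p\le j}\|v_p\|_A$. For $i\le p\le j$,
$$\beta^{j-p+1}v_p=s_j+\sum_{r=p}^j\beta^{j-r}g_r,\qquad \|g_p\|\le\|g_i\|+w\omega V.$$
Consequently,
$$\beta^wV\le\sqrt{\bar P}+w\omega\big(\|g_i\|+w\omega V\big).$$
For large $K$ we have $\beta^w\ge1/2$ and $w\omega\le1/8$. Then $V\le4\sqrt{\bar P}+\|g_i\|/2$, and so $\|v_i\|_A^2\le32\bar P+G_i/2$.

Put $\pi_i=\langle g_i,v_{i+1}\rangle$. From $q_i=\beta(\pi_{i-1}+\|v_i\|_A^2)-G_i$ and (3), we get
$$q_i+G_i/2\le\beta\pi_{i-1}+32\bar P,\qquad \pi_i\le t_i^2q_i.$$
Backward induction now yields
$$\pi_i\ge\big(Q-32(k-i)\bar P\big)\,b^{-|J\cap(i,k)|}\ge\frac Q2\,b^{-|J\cap(i,k)|}\qquad(l\le i<k).$$
By convexity,
$$F^{\rm lo}(x^k)-F^{\rm lo}(x^l)\ge\sum_{i=l}^{k-1}\pi_i\ge\frac{Q\Lambda}2,\qquad \Lambda=\max\big\{w/2,\ b^{-|J\cap(l,k)|}\big\}. \tag{8}$$

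*High coordinates.* Let $Y_i=\sum_{\rm high}E_\lambda(x^i,s_i)/c_\lambda$. Then
$$2F^{\rm hi}(x^i)\le Y_i\le2F^{\rm hi}(x^i)+CZ_i.$$
By (5), $Y_i=Y_{i+1}/\beta$ for $i\notin J$, and $Y_i\le Y_{i+1}/\beta+CZ_i$ for $i\in J$. Since $\beta^{-w}-1\le2w\zeta$ and $2F^{\rm hi}(x^k)\le\omega^{-2}Z_k$, it follows that
$$F^{\rm hi}(x^l)-F^{\rm hi}(x^k)\le C\sum_{j=l}^kX_j+\frac{Cw}KX_k. \tag{9}$$

By (F3), the left side of (8) is at most that of (9). Divide by $\Lambda$. For the last term of (9), use $\Lambda\ge w/2$. For the term $X_j$, use $\Lambda\ge\sqrt K\,\delta^{-|J\cap(j,k)|}$, which holds because a maximum dominates the geometric mean. This gives the claim. ∎

**Proposition 1.** *Under Assumption 2, there is $c_0\in(0,1]$, depending only on $\delta,\eta,h$, such that (F1)–(F3) imply*
$$\Phi_{k+1}\le\beta\Big(\Phi_k-c_0X_k+c_0\sum_{j=k-w}^ke_{kj}X_j\Big)\qquad(k\ge w). \tag{10}$$
*The coefficients $e_{kj}\ge0$ depend on the run only through the pattern of rejections in $[k-w,k]$, and $\sum_ke_{kj}\le1/8$ for each $j$.*

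*Proof.* For $k\notin J$, take $e_{kj}=0$. For $k\in J$, combine Lemmas 2 and 3. For fixed $j$, the coefficients in Lemma 3, summed over $k\in J\cap[j,j+w]$, total at most
$$\frac{128}K+\frac C{\sqrt K}\Big(1+\frac1{1-\delta}\Big).$$
This is as small as required once $K$ is large. ∎

### 3.2 Complexity on quadratic functions

From now on $K$ is fixed, and constants may depend on it.

**Proposition 2.** *Let $f$ be quadratic, let Assumption 2 hold, and put $\Delta=\max\{f(x^{-1}),f(x^0)\}-f(x^\star)$. For every starting pair and every $k\ge0$,*
$$\alpha\|\nabla f(x^k)\|^2\le C(M+1)^3(k+1)^2\,\beta^k\exp\Big(-\frac{cN_k}{(M+1)^2}\Big)\Delta.$$
*For $k\in J$, the factor $(k+1)^2$ can be omitted.*

*In particular, for $\epsilon\in(0,1)$, at most $C(M+1)^2\log((M+2)/\epsilon)$ rejections occur at points with $\alpha\|\nabla f(x^k)\|^2\ge\epsilon\Delta$. With the tuning (4), $f(x^k)-f(x^\star)\le\epsilon\Delta$ holds after $\mathcal O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations.*

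*Proof.* Put $\varepsilon=c_0\omega^2/4$, $\Gamma_k=\beta^{-k}(1-\varepsilon)^{-N_k}$ and $\Gamma_k'=\beta\Gamma_{k+1}$. By (6), $c_0X_k/2\ge\varepsilon\Phi_k$ for $k\in J$. Also, $\Gamma'_k\le2\Gamma'_j$ for $k-w\le j\le k$, since $w(\zeta+\varepsilon)$ is small. Thus (10) gives
$$\Gamma_{k+1}\Phi_{k+1}\le\Gamma_k\Phi_k-\frac{c_0}2\Gamma_k'X_k+2c_0\sum_{j=k-w}^ke_{kj}\Gamma'_jX_j.$$
Summing over finite ranges starting at $w$, and using $\Phi\ge0$, we obtain
$$\sum_{k\ge w}\Gamma'_kX_k\le\frac4{c_0}\Gamma_w\Phi_w+\sum_{j<w}\Gamma'_jX_j.$$
All iterates satisfy $F(x^i)\le\alpha\Delta$. Therefore $\|s_i\|_A^2+\|g_i\|^2\le C\alpha\Delta$, and both $X_i$ and $\Phi_i$ are at most $C\omega^{-2}\alpha\Delta$. We conclude that
$$\sum_{k\ge0}\Gamma_kX_k\le C(M+1)^3\alpha\Delta. \tag{11}$$
This proves the bound for $k\in J$, where $\|g_k\|^2\le X_k$.

For general $k$, let $j$ be the last rejection before $k$, or $j=-1$ if there is none. Between $j$ and $k$, each gradient coordinate solves a linear recursion whose two characteristic roots have modulus $\sqrt\beta$. Hence
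$$\|g_k\|^2\le C(k-j)^2\beta^{k-j}\big(\|g_j\|^2+\|g_{j+1}\|^2\big).$$
The last factor is at most $CX_j$ if $j\in J$, and at most $C\alpha\Delta$ if $j=-1$. In the first case $N_k=N_j+1$, and (11) gives the bound. In the second case $N_k=0$.

The final statements follow, using $f-f(x^\star)\le\|\nabla f\|^2/(2\mu)$ and the fact that (4) and Assumption 2 imply $(M+1)^4\le C\kappa$. ∎

### 3.3 The twice differentiable case

**Proposition 3.** *Let $f$ be $C^2$ near $x^\star$, and let Assumption 2 hold with $\beta<1$. Every infinite run converging to $x^\star$ satisfies*
$$\limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}\le\sqrt\beta.$$

*Proof.* Let $A=\alpha\nabla^2f(0)$, $z_k=(x^k,x^{k-1})$ and $r_k=\max_{k-w\le j\le k}\|z_j\|$. Define $\Phi_k$ and $X_k$ using the actual iterates and rejections, but with $Ax^k$ in place of the gradient.

We claim that (10) holds with an additional term $o(r_k^2)$. Otherwise, it fails by at least $\varepsilon r_k^2$ along a subsequence, for some $\varepsilon>0$. Divide $x^{k-w-1},\dots,x^{k+1}$ by $r_k$. Along a further subsequence, these points and the stepsizes converge, while the pattern of rejections, the case in (F2) and the offset $k-l$ are constant. By Taylor's theorem, the limit satisfies (F1)–(F3) for the quadratic $\frac12x^\top Ax$. It also violates (10), contradicting Proposition 1.

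Fix $\rho\in(\beta,1)$ and put
$$\Sigma_N=\sum_{k\le N}\rho^{-k}\|z_k\|^2,\qquad \Xi_N=\sum_{k\le N}\rho^{-k}X_k.$$
Multiply the perturbed inequality by $\rho^{-k}/\beta$ and sum, using $\rho^{-w}\le2$. For every $\varepsilon>0$, this gives $\Xi_N\le C_\varepsilon+\varepsilon\Sigma_N$, with $C_\varepsilon$ independent of $N$.

For $k\in J$, $X_k$ is a positive definite form in $z_k$. Hence
$$z_{k+1}=Bz_k+\mathcal O(\sqrt{X_k})+o(\|z_k\|),$$
where the heavy-ball matrix $B$ has spectral radius $\sqrt\beta$. Since $\sum_j\rho^{-j/2}\|B^j\|<\infty$, Young's convolution inequality gives $\Sigma_N\le C'(1+\Xi_N)$ after absorbing the last term. Here $C'$ is independent of $N$ and $\varepsilon$. Taking $\varepsilon<1/C'$ shows that $\Sigma_N$ is bounded. Finally, let $\rho\downarrow\beta$. ∎

**Remark 1.** By [2, Proposition 2], every accumulation point of the monotone method is stationary if the initial level set is compact and $\{s_k\}$ is bounded. Here the first condition implies the second. For $M=0$ and strongly convex $f\in C^2$, Proposition 3 therefore applies from every starting pair.

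## 4 The case of larger stepsizes

In this section $m(k)=\min\{k,M\}$.

**Definition 1.** The method is *slow at* $(h,M)$ if there are $\epsilon_0,C>0$ with the following property. Whenever $\alpha L\ge h$ and $\max\{\sigma,1-\beta,\alpha\mu\}\le\epsilon_0$, some quadratic with Hessian spectrum in $[\mu,L]$ and some starting pair give
$$\lim_{k\to\infty}\|x^k-x^\star\|^{1/k}\ge1-C\alpha\mu.$$

For the parameters (1), $\alpha^\star L\to4$ and $\beta^\star\to1$ as $\kappa\to\infty$, while $\alpha^\star\mu\le4/\kappa$. Slowness at any $h<4$ thus gives them a rate $1-\mathcal O(1/\kappa)$ for small $\sigma$.

### 4.1 Periodic rejections

Prescribe $t_k=\delta$ for $k\in T\mathbb Z$ and $t_k=1$ otherwise. For a coordinate with eigenvalue $\lambda$, let $\mathcal M(\lambda,\beta)$ be the matrix that maps $(y_0,y_{-1})$ to $(y_T,y_{T-1})$ under (3). Its determinant is $b\beta^T$.

We call $\lambda>0$ *resonant* if, for one choice of sign, $\det(\pm I-\mathcal M(\cdot,1))$ changes sign at $\lambda$. For $\beta=1$ there is then a nonzero solution with $y_{k+T}=\pm y_k$. Its discarded unit trial is $\hat y=(2-\lambda)y_0-y_{-1}$.

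Given finitely many such solutions $y^{(i)}$, with resonant eigenvalues $\lambda_i$, put
$$V_k=\sum_i(y^{(i)}_k)^2,\qquad \hat V=\sum_i(\hat y^{(i)})^2.$$
Let $u_k>0$ be the unique $T$-periodic sequence with $u_{k+1}=bu_k+a$ for $k\in T\mathbb Z$ and $u_{k+1}=u_k+1$ otherwise. For $\varepsilon>0$, define $\varphi_k$, up to an additive constant, and $\hat\varphi_k$ by
$$\varphi_{k+1}-\varphi_k=V_{k+1}-V_k-\varepsilon u_{k+1},\qquad \hat\varphi_k=\varphi_k+\hat V-V_0-\varepsilon(u_0+1)\quad(k\in T\mathbb Z).$$

**Lemma 4.** *For an index $k_0$, let $\bar\varphi_k=\max\{\varphi_j:\max(k_0,k-M)\le j\le k\}$. Suppose that $\varphi_{k+1}<\bar\varphi_k$ for all $k\ge k_0$, and that $\hat\varphi_k>\bar\varphi_k$ for all $k\ge k_0$ in $T\mathbb Z$. Then the method is slow at $(h,M)$ for every $h>\max_i\lambda_i$.*

*Proof.* Let $\lambda=\alpha\mu$. All limits below are for $(\lambda,\beta)\to(0,1)$.

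The matrix $\mathcal M(0,\beta)$ has the simple eigenvalue $1$, corresponding to constant sequences. Hence there are an eigenvalue $r=1+\mathcal O(\lambda)$ and a solution $\xi_{k+T}=r\xi_k$, both smooth in $(\lambda,\beta)$, with $\xi\equiv1$ at $\lambda=0$. The quotients $(\xi_{k-1}-\xi_k)/\lambda$ converge. Their limit is periodic and satisfies the recursion defining $u_k$, so it equals $u_k$.

Take $\sqrt\varepsilon\,\xi_k/\lambda$ as one coordinate. Its gradient tends to $\sqrt\varepsilon$, and its contribution to $F(x^{k+1})-F(x^k)$ tends to $-\varepsilon u_{k+1}$. For a discarded unit trial, the limit is $-\varepsilon(u_0+1)$.

By the sign changes and the intermediate value theorem, there are $\tilde\lambda_i\to\lambda_i$ such that $\mathcal M(\tilde\lambda_i,\beta)$ has the eigenvalue $\pm r$. The limiting eigenvalues are simple because $b<1$. We can therefore scale the corresponding solutions so that they converge to $\sqrt{2/\lambda_i}\,y^{(i)}$. These are the remaining coordinates.

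Differences of $F$ along the resulting trajectory, including its discarded trials, converge to those of $\varphi$ and $\hat\varphi$. A shift by $T$ multiplies all function values and squared gradients by $r^2$. Starting at $k_0$, we thus need to check (2) only for $k_0\le k<k_0+M+T$. By the strict inequalities, all these tests select the prescribed $t_k$ once $\sigma$, $\lambda$ and $1-\beta$ are small. The rate is $r^{1/T}\ge1-C\lambda$. ∎

**Proposition 4.** *The method is slow at $(h,M)$, already in dimension at most three, in each of the following cases:*

1. *$h>h_+$ and $M\ge M_0(\delta,\eta,h)$;*
2. *$2/(1-\nu)=2+2\cos(\pi/p)$ for an integer $p\ge3$, $\ h>2/(1-\nu)$ and $M\ge M_0(\delta,\eta,h)$;*
3. *$\delta=1/2$, $\eta=1/3$, $h>15/4$ and $M\ge0$.*

*Proof.* *Resonant solutions.* For $\theta\in(0,\pi)$, put
$$\lambda=2-2\cos\theta,\qquad \chi=\arctan\big((1-2\nu)\tan(\theta/2)\big),\qquad y_j=\cos(j\theta-\chi)\quad(0\le j\le T).$$
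Then $0<\chi<\theta/2$ and $y_1=(1-\nu\lambda)y_0$. Multiplying the step matrices gives
$$\operatorname{tr}\mathcal M(\lambda,1)=(1+b)\,\frac{(1-\nu\lambda)\sin T\theta-\sin(T-1)\theta}{\sin\theta}=(1+b)\,\frac{\cos(T\theta-\chi)}{\cos\chi}.$$
Writing $T\theta-2\chi=i\pi+d$ with $i\in\mathbb Z$, we obtain
$$\det\big((-1)^iI-\mathcal M(\lambda,1)\big)=(1+b)\Big(1-\frac{\cos(\chi+d)}{\cos\chi}\Big).$$
This changes sign at $d=0$. Since $\chi'(\theta)$ is bounded, for large $T$ every $\theta$ with $T\theta-2\chi\in\pi\mathbb Z$ gives a resonant eigenvalue. These angles become dense as $T\to\infty$.

At such an angle, $y_{T-j}=(-1)^iy_j$. The extension $y_{k+T}=(-1)^iy_k$ has $y_{-1}=y_1$, so it satisfies the backtracked step $y_1=(1+b-a\lambda)y_0-by_{-1}$. Its discarded trial is $\hat y=\cos(\theta+\chi)$.

*A limiting profile.* In cases 1 and 2, we find $\theta_0=\pi-\psi$ with $\lambda(\theta_0)<h$, and $\rho>0$, such that, with $\chi=\chi(\theta_0)$,
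$$U_j:=\cos^2(j\psi+\chi)-\rho j(j-1+2\nu)\ <\ \hat U:=\cos^2(\chi-\psi)-2\rho(1-\nu)\qquad(j\ge0). \tag{12}$$

In case 1, choose $\psi\in(0,\pi/3)$ with $\cos\psi=1/(2-2\nu)$. Then $\lambda(\theta_0)=h_+$ and $\chi=\psi$. For $j\ge2$, we have $U_j\le1-2\rho(1+2\nu)<\hat U$. For $j=0,1$, (12) holds if $\rho$ is small.

In case 2, $1-2\nu=\tan^2(\pi/2p)$, so $\nu\ge1/3$. Take $\psi=\pi/p-\epsilon$ with small $\epsilon>0$. Differentiating the definition of $\chi$ gives $\chi=\pi/2p+\epsilon/2+\mathcal O(\epsilon^2)$. Put
$$c_p=\cos^2(\pi/2p),\qquad s_p=\sin(\pi/p),\qquad \rho=\tfrac34s_p\epsilon.$$
Then $U_0\le c_p$ and $\hat U\ge c_p+s_p\epsilon/2-\mathcal O(\epsilon^2)$. Odd multiples of $\pi/2p$ are at distance at least $\pi/2p$ from $\pi\mathbb Z$, so
$$\cos^2\big((2j+1)\pi/2p+d\big)\le c_p+s_p|d|\qquad(d\in\mathbb R).$$
Uniformly in $j\ge1$, this gives
$$U_j\le c_p+s_p\epsilon\big(j-\tfrac12-\tfrac34j(j-\tfrac13)\big)+\mathcal O(\epsilon^2)\le c_p+\mathcal O(\epsilon^2),$$
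because the bracket equals $-(j-1)(3j-2)/4$. Hence (12) holds for small $\epsilon$.

*Cases 1 and 2.* As $T\to\infty$, take one resonant angle $\theta_1\to\theta_0$, and a second with $T\theta_2-2\chi(\theta_2)=\pi$, so that $\theta_2\to0$. For the second solution and fixed $j$,
$$\frac{y_0^2-y_j^2}{\theta_2^2}=\frac{\sin(j\theta_2)\sin(j\theta_2-2\chi(\theta_2))}{\theta_2^2}\to j(j-1+2\nu),\qquad \frac{y_0^2-\hat y^2}{\theta_2^2}\to2(1-\nu).$$
Scale this solution by $\sqrt\rho/\theta_2$. After subtracting a common constant, $V_j\to U_j$ and $\hat V\to\hat U$.

Choose $j_0\ge1$ with $1-\rho j_0(j_0-1+2\nu)<\hat U$. The square of the second solution decreases on $1\le j\le T/2$, and that of the first is at most $1$. Thus, for large $T$, $V_j<\hat V$ for $j_0\le j\le T/2$. The indices $j<j_0$ are covered by (12), and $V_{T-j}=V_j$. We can therefore fix $T$ with $\hat V>\max_jV_j$.

Let $M\ge T$, and let $k_0$ maximize $V$. Every window defining $\bar\varphi_k$ contains a maximizer of $V$, so $\varphi_{k+1}<\bar\varphi_k$. For small $\varepsilon$, also $\hat\varphi_k>\bar\varphi_k$. Lemma 4 applies.

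*Case 3.* Here $\nu=4/15$. For $T=2$,
$$\det(-I-\mathcal M(\lambda,1))=(1+b)(2-\lambda)(1-\nu\lambda),$$
so $\lambda=15/4$ is resonant, with solution $1,0,-1,0,\dots$ We have $\hat V=49/16$, $u_0=16/9$ and $u_1=7/9$. Take $k_0=0$. For $M\ge1$, the preceding paragraph applies. For $M=0$, take $\varepsilon=2/3$. Then
$$\varphi_1<\varphi_0,\qquad \varphi_2-\varphi_1=1-\tfrac{32}{27}<0,\qquad \hat\varphi_0-\varphi_0=\tfrac{33}{16}-\tfrac{50}{27}>0,$$
and Lemma 4 applies again. ∎

**Remark 2.** If $a\le1-\nu$ in case 2, then $h_-$ is the exact threshold for preserving acceleration for every memory. For example, **for $\delta=1/2$ and $\eta=2/3$ the threshold is exactly $\alpha L=3$.**

Every value $2+2\cos(\pi/p)$, $p\ge3$, occurs in this way: take $\delta$ small and choose $\eta$ so that $a=\nu(1+b)$ for the required $\nu$. These values tend to $4$. With a suitable parabola, the rate (4) therefore comes arbitrarily close to Polyak's in the coefficient of $\kappa^{-1/2}$.

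### 4.2 Slow convergence from most starting points

The periodic trajectories above require special data. The next result shows that the slowdown can also be typical.

**Proposition 5.** *Let $f(x)=\frac12(\mu x_1^2+Lx_2^2)$. Use the parameters (1), $\delta=\eta=1/2$, any $M\ge20$, and $x^{-1}=x^0$. There is an absolute $\epsilon_0>0$ such that, if*
$$\max\{\sigma,\kappa^{-1/2}\}\le\epsilon_0\qquad\text{and}\qquad |x_2^0|\ge14|x_1^0|/\kappa>0,$$
*then the method never accepts $70$ consecutive unit steps, and*
$$|x_1^k|\ge(1-400/\kappa)^k|x_1^0|\qquad(k\ge0).$$

*Proof.* Let $\epsilon=\max\{\sigma,\kappa^{-1/2}\}$ and $\lambda=\alpha\mu\le4/\kappa$. All $\mathcal O(\epsilon)$ terms below have absolute constants, since each estimate involves a bounded number of steps. Put
$$y_k=(-1)^k\sqrt{\alpha L/2}\;x_2^k,\qquad S_k=\tfrac\lambda2(x_1^k)^2,\qquad G_k=(\lambda x_1^k)^2.$$
Then $F(x^k)=y_k^2+S_k$ and $\|g_k\|^2\le G_k+8y_k^2$. Define $u_k$ by $x_1^k=(1-\lambda u_k)x_1^{k-1}$, so that $u_0=0$. While $0\le u_k\le100$, equation (3) reads, up to $\mathcal O(\epsilon)$ in the coefficients,
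$$\begin{aligned}t_k=1:&\quad y_{k+1}=2y_k-y_{k-1},&&u_{k+1}=u_k+1;\\ t_k=\tfrac12:&\quad y_{k+1}=(y_k-y_{k-1})/4,&&u_{k+1}=u_k/4+3/8.\end{aligned} \tag{13}$$
Moreover, $S_k-S_{k+1}=(1+\mathcal O(\epsilon))G_ku_{k+1}$, so $S_k$ and $G_k$ decrease.

Let $R_k=\max_{0\le j\le m(k)}F(x^{k-j})$, which is nonincreasing, and $H_k=R_k-S_k$. Since $y_{-1}=-y_0$, the number $H_k$ bounds $y_k^2$, $y_{k-1}^2$ and, for $k\ge1$, $y_{k-2}^2$. The trial $t=1/2$ gives $y_{k+1}^2\le(1/4+\mathcal O(\epsilon))H_k$ and $S_{k+1}\le S_k-G_k/3$, so it always passes (2). The hypothesis on $x^0$ gives $y_0^2\ge24G_0$, and hence $0\in J$.

For $k\in J$, let $\hat y_k$ be the discarded unit trial. We prove by induction over $k\in J$ that:

- (a) $k-1\notin J$, and $y_k/\hat y_k\in[1/3-\mathcal O(\epsilon),\,1+\mathcal O(\epsilon)]$;
- (b) at most $69$ unit steps follow iteration $k$, and $u\le100$ up to the next rejection.

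*Proof of (a).* The failure of (2) gives $\hat y_k^2\ge(1-4\sigma)H_k$. Rescale the trajectory so that $\hat y_k=1$, and put $y=y_k$. For the rest of the proof, relations between rescaled quantities hold up to $\mathcal O(\epsilon)$. We have $H_k\le1$ and $y_{k-1}=2y-1$, so $0\le y\le1$. Until the next rejection, and for at most $70$ steps, (13) gives
$$y_{k+1+i}=\frac{1-y}4+i\,\frac{1-5y}4\qquad(i\ge-1). \tag{14}$$

If $k=0$, then $y=1/3$. If $t_{k-1}=1$, then $y_{k-2}=3y-2\ge-1$, so $y\ge1/3$.

If $t_{k-1}=1/2$, then $y_{k-2}=-2y-1\ge-1$. This forces $y=0$ and $y_{k-1}=y_{k-2}=-1$. For $k=1$, it contradicts $y_{-1}=-y_0$. For $k\ge2$, apply (14), (a) and (b) at the rejection preceding $k-1$. They give $|y_{k-1}|\le71|y_{k-1}-y_{k-2}|$, again a contradiction. This proves (a).

*Proof of (b).* We first show that $H_k\ge23G_k$. For $k\le20$, this follows from $H_k\ge y_0^2$. Suppose $k>20$. No two rejections so far are consecutive, so (13) gives, up to $\mathcal O(\epsilon)$, $u_i\ge23/32$ for $i\ge2$ and $u_i+u_{i+1}\ge78/32$ for $i\ge3$. The last twenty values of $u$ therefore sum to at least
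$$\tfrac{46}{32}+9\cdot\tfrac{78}{32}-\mathcal O(\epsilon)>23.3.$$
Hence $H_k\ge S_{k-20}-S_k\ge23G_k$. In the rescaled variables, $G_k\le1/23$. Similarly, $H_k\ge S_{k-1}-S_k$ gives $G_ku_k\le1$.

Since $u_k\le100$, $u$ stays below $96$ during the next $70$ unit steps, for as long as they are accepted. Suppose all $70$ are accepted. By (14) and (a),
$$y_{k+71}^2\ge(69/6)^2>132.$$
On the other hand, $F(x^{k+71})\le R_k$ implies
$$y_{k+71}^2\le H_k+G_k\sum_{i=0}^{70}\Big(\frac{u_k}4+\frac38+i\Big)\le1+\frac{71}4+\frac{213/8+2485}{23}<128.$$
For small $\epsilon$ this is a contradiction, and (b) follows.

Thus $u_k\le100$ for all $k$, which gives $|x_1^k|\ge(1-100\lambda)^k|x_1^0|$. ∎

On the same problem, pure heavy-ball converges at the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ from every starting point. The slowdown is therefore caused by the safeguard, and increasing the memory does not remove it.

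## 5 Conclusions

A quadratic curve search can preserve the acceleration of heavy-ball, provided the stepsize is chosen together with the curve. Below $h_-$, the rate $\sqrt\beta$ is retained for any fixed memory, and rejections on quadratics are rare. At Polyak's parameters, rejections can sustain themselves indefinitely and reduce the method to the speed of gradient descent.

The positive results require a small Armijo constant and $1-\beta=\mathcal O((M+1)^{-2})$, and we have not optimized their constants. The threshold is exact for the curves of Remark 2. Its position in $[h_-,h_+]$ for the other curves remains open, as does the exact threshold for the monotone search alone.
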